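# Recovering Latent Trees from Logarithmically Many Samples, up to the Reconstruction Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent tree with $d$ leaves cannot be recovered from fewer than order $\log d$ samples, and general quartet methods need polynomially many. We show that $O(\log d)$ samples and polynomial time suffice whenever the leaves retain information about the hidden states and this information survives a little extra noise. The probability tables are unknown and may differ on every edge. The tree may have any shape, and the number of hidden states is not given. The algorithm replaces each subtree by a learned summary over a bounded alphabet and tests the ranks of unfolded 4th order tensors of these summaries. As a consequence, the sample complexity jumps from logarithmic to polynomial exactly at the reconstruction threshold, for the symmetric model with any number of states and for generic asymmetric models. This extends Steel's conjecture to models in which that threshold differs from the Kesten–Stigum bound.

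## 1 Introduction

Quartet methods recover a latent tree by deciding how groups of four variables are connected. Ishteva, Park and Song (2012) proposed to make this decision from the three unfoldings of the joint probability tensor, building on rank conditions of Eriksson (2005) and Allman and Rhodes (2006). Their test allows the observed variables to have more states than the hidden ones, and it does not need the number of hidden states. Its error probability decays exponentially in the sample size, but at a rate that deteriorates as the tree grows. Other methods for general tables also have polynomial sample bounds on deep trees (Erdős et al., 1999; Mossel and Roch, 2006; Anandkumar et al., 2011; Jaffe et al., 2021). The reason is that a single leaf says almost nothing about a distant hidden variable.

All the leaves of a subtree together may say much more. Whether they do is the *reconstruction problem*. Steel conjectured, for the binary symmetric model, that $O(\log d)$ samples determine the tree throughout the range where reconstruction is possible. Mossel (2004) proved this for balanced trees. Daskalakis, Mossel and Roch (2011) proved it for all trees with discretized branch lengths, and Mihaescu, Hill and Rao (2013) removed the discretization. Roch (2010) treated reversible models. These algorithms use majorities or linear statistics, and they work up to the Kesten–Stigum bound $2\lambda^2=1$, where $\lambda$ is the second eigenvalue of the transition table.

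For the binary symmetric model this bound is the reconstruction threshold. In general it is not. For the symmetric model with $k\ge5$ states the threshold lies strictly below $1/\sqrt2$ (Sly, 2011), and it tends to $1/2$ as $k$ grows (Mossel, 2001). Mossel, Roch and Sly (2011) obtained logarithmic sample size in part of this gap, for symmetric models with many states on balanced trees. They also proved a polynomial lower bound beyond the reconstruction threshold. Koehler and Mossel (2022) went past the Kesten–Stigum bound on complete trees of large arity. To our knowledge, it has remained open whether logarithmic sample size extends all the way to the reconstruction threshold.

We prove that it does. The threshold has no known formula, so the proof cannot follow an explicit estimator. Instead we compare summaries learned from the data with the *complete* set of leaves in a slightly noisier model. The summaries have far more states than the hidden variables, and their relation to the hidden states is unknown. This is the setting for which the unfolding test was designed.

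The proof has three parts. First, quantization and sampling errors are absorbed by the extra noise at each edge, so they do not accumulate with depth. This uses the less noisy order on channels (Körner and Marton, 1977; Makur and Polyanskiy, 2018). Second, a permutation argument lets every level of the tree reuse the same samples. Third, a rule for discarding false subtrees leaves only polynomially many possibilities on each side of each edge, which controls the adaptivity of the algorithm.

For known binary models, bounded-alphabet message passing was studied by Jain et al. (2019), and less noisy comparisons of quantized messages by Gu, Roozbehani and Polyanskiy (2020) and Gu (2026). Detecting false subtrees through later collisions is an idea of Daskalakis, Mossel and Roch (2011).

## 2 Latent Tree Graphical Models

Let $\mathcal T$ be a tree with $d\ge4$ leaves in which every other node has three neighbors. Each node $u$ carries a variable $H_u$, and the joint distribution is Markov on $\mathcal T$. The leaves are observed and have $n$ states. The other nodes are hidden and have $k$ states, where $2\le k\le n$ is unknown. We receive $m$ independent samples of the leaves.

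**Probability tables.** Write $\pi_u$ for the marginal of $H_u$, $P_{uv}$ for a joint table, and $P_{u|v}$ for a conditional table, whose columns are distributions. Let $\sigma_j(\cdot)$ denote the $j$th largest singular value. Fix $\sigma,\delta\in(0,\frac12]$. We make the usual nondegeneracy assumptions.

**(A1)** Every edge $uv$ has $\sigma_k(P_{uv})\ge\sigma$.

**(A2)** Every edge between hidden nodes has
$$\Delta_{uv}:=\frac{|\det P_{uv}|}{\sqrt{\prod_h\pi_u(h)\pi_v(h)}}\le1-\sigma .$$

Assumption (A2) keeps adjacent hidden variables from being copies of each other.

**Survival of information.** Choose an edge $rr'$ as the root and direct all other edges away from it. Every hidden node then has two children. For a hidden node $v$ put $N_v=(1-\delta)I+\delta\pi_v\mathbf 1^\top$. If $a,b$ are the children of $v$, define
$$
\Lambda_a=\Gamma_aP_{a|v}N_v,\qquad \Gamma_v=\Lambda_a\odot\Lambda_b,\tag{1}
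$$
where $\Gamma_a=I$ at a leaf and $\odot$ is the Khatri–Rao product. Thus $\Lambda_a$ is the table of all leaves below $a$ given $H_v$, in the model where each edge also forgets its input with probability $\delta$.

Call a $k\times k$ table *lumpable* if its input and output states can each be partitioned into $j$ blocks, $1<j<k$, so that the distribution of the output block depends only on the input block. Lumpable tables form a closed set of measure zero.

**(A3)** For some root edge, one of the following holds.

1. For every child $a$, every two columns of $\Lambda_a$ are at total variation distance at least $\delta$.
2. For every child $a$, some two columns of $\Lambda_a$ are at total variation distance at least $\delta$. Moreover, for hidden $a$ the table $P_{a|v}$ is at distance at least $\sigma$ from the lumpable tables.

The algorithm is not told the root. Assumption (A3) does not restrict the form in which the information is carried.

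**Parameters.** The algorithm has one resolution parameter $\eta$. Put
$$
M=\lceil(5/\eta)^n\rceil+1,\qquad \rho=\eta/M^2,\qquad \tau=\rho^{1/\eta},\qquad \zeta=\tau^2 .
$$
The constants $c,C>0$ and those in $O(\cdot)$ depend only on $n,\sigma,\delta$. Throughout, $\eta$ is sufficiently small in terms of these three quantities. We write $\|\cdot\|_1$ for the sum of absolute entries and $\widehat P$ for empirical tables over the $m$ samples. In the analysis, $\widehat P$ may involve the hidden values in those samples.

## 3 Summarizing Subtrees without Knowing the Tables

### 3.1 Mutual Quantization

A *candidate* is either a leaf or an unordered pair $A=(A_1,A_2)$ of candidates with disjoint leaf sets. We also write $A$ for its leaf set. Its *sub-candidates* are $A$ itself and the sub-candidates of its children.

Each candidate has a *summary* $Y_A$, a sequence with one symbol per sample over an alphabet of size at most $M^2$. The summary of a leaf is its observed sequence. The summary of $(A_1,A_2)$ is $\mathrm{Summarize}(Y_{A_1},Y_{A_2})$, with the children ordered by their smallest leaves.

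> **Algorithm 1.** $\mathrm{Summarize}(Y,Y')$
>
> 1. Call a value $y$ *frequent* if $\widehat P(Y=y)\ge\rho$. Scan the frequent values in a fixed order. Assign $y$ to the first existing center $z$ with $\|\widehat P(Y'|Y=y)-\widehat P(Y'|Y=z)\|_1\le\eta$. If there is none, make $y$ a center.
> 2. Obtain $Z$ from $Y$ by replacing each frequent value by the index of its center, and every other value by $M$. If there are more than $M-1$ centers, let $Z$ be constant.
> 3. Obtain $Z'$ in the same way with $Y$ and $Y'$ exchanged. Return $(Z,Z')$.

Each child keeps only what helps to predict its sibling. Notice that $Y_A$ depends on no data outside $A$. For a node $v$, the *true candidate* $A_v$ is the rooted subtree below $v$, and we abbreviate its summary to $Y_v$.

### 3.2 Why Errors Do Not Accumulate

For a conditional table $W$ with $k$ columns, a positive vector $q$ and $x\in\mathbb R^k$, let
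$$
F_W(q,x)=\sum_y\frac{(Wx)_y^2}{(Wq)_y},
$$
where zero rows are omitted. Write $V\succeq W$ if $F_V\ge F_W$ everywhere. This is the $\chi^2$ form of the less noisy order. Call $W$ *$b$-injective* if $\|Wx\|_1\ge b\|x\|_1$ for all $x$.

The next two lemmas are proved in appendix §9. The first converts approximate domination into exact domination of a noisier table.

**Lemma 1.** *Let $v$ be hidden and let $U$ be $b$-injective. Suppose that*
$$F_V(q,x)\ge F_U(q,x)-\delta b^2\|x\|_1^2$$
*for all $x$ and all probability vectors $q$ with entries at least $\delta\sigma$. Then $V\succeq UN_v$.*

The second supplies the injectivity.

**Lemma 2.** *Under (A1) and (A3) there is $b=b(n,\sigma,\delta)>0$ such that $\Gamma_v$ and $\Gamma_aP_{a|v}$ are $b$-injective for every hidden $v$ and every child $a$ of $v$.*

## 4 Finite Sample Guarantees for Summaries and Quartets

A summary is fitted to the same samples that it summarizes, so its symbols are not independent. We therefore work only with empirical tables.

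A *branch at $u$* is a component $\beta$ of $\mathcal T-u$. Its complement $\bar\beta$ is a branch at the neighbor of $u$ in $\beta$. A *local family* assigns to each branch $\beta$ a list $\mathcal F(\beta)$ of at most $d^{12}$ sequences, over alphabets of size at most $M^2$, with these properties:

- The list is a function of the samples of the variables in $\beta$, including the hidden ones.
- Permuting the samples permutes every listed sequence in the same way.
- The list contains $H_w$ for all $w\in\beta$, and the summaries of all true candidates in $\beta$.

A candidate is *listed* if its summary belongs to $\mathcal F(\beta)$ for every branch $\beta$ containing its leaves. The lemmas of this section assume (A1)–(A3) and are proved in appendix §10.

**Lemma 3.** *Fix a local family and $\epsilon\in(0,1)$, and let $m\ge\tau^{-6}\log(d/\epsilon)$. The following event $\mathcal E$ has probability at least $1-\epsilon$. For all nodes $u,w$, we have $\|\widehat P(H_u,H_w)-P_{uw}\|_1\le\zeta$. For every hidden $u$, every branch $\beta$ at $u$, and all tuples $Y$ from $\mathcal F(\beta)$ and $Y'$ from $\mathcal F(\bar\beta)$ of at most four sequences each,*
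$$
\big\|\widehat P(Y,H_u,Y')-\widehat P(Y|H_u)\,\widehat P(H_u)\,\widehat P(Y'|H_u)\big\|_1\le\zeta .\tag{2}
$$

On this event the true summaries remain informative at every height.

**Lemma 4.** *On $\mathcal E$, every hidden $v$ satisfies $\sigma_k(\widehat P(H_v,Y_v))\ge\rho$. If $a,b$ are siblings or the ends of the root edge, then $\sigma_k(\widehat P(Y_a,Y_b))\ge\rho$.*

**Quartet test.** For disjoint candidates $A_1,\dots,A_4$, unfold the empirical tensor of their summaries so that the first two index the rows. Let
$$\mathrm{Cross}(A_1,A_2\,|\,A_3,A_4)$$
be the statement that this matrix has $\sigma_{k+1}\ge\tau$. We test one singular value because the nuclear norm comparison of Ishteva et al. is guaranteed only for weakly dependent hidden variables. Part (b) below rests on their factorization of the incorrect unfoldings.

**Lemma 5.** *Assume $\mathcal E$, and let $A_1,\dots,A_4$ be disjoint listed candidates.*

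*(a) If an edge separates $A_1\cup A_2$ from $A_3\cup A_4$, then $\mathrm{Cross}(A_1,A_2|A_3,A_4)$ is false.*

*(b) Let $p\ne q$ be hidden. Suppose that $A_1,A_2$ lie one in each branch at $p$ not containing $q$, and that $A_3,A_4$ lie one in each branch at $q$ not containing $p$. Suppose that each summary has an empirical joint table with its respective variable $H_p$ or $H_q$ satisfying $\sigma_k\ge s$. Then the unfoldings $13|24$ and $14|23$ have $\sigma_{k+1}\ge cs^4-5\zeta$.*

## 5 Building the Tree from Quartets of Summaries

**Algorithm.** Two candidates can appear to be siblings even though a deep subtree, not yet summarized, is attached between them. We therefore keep many overlapping candidates and stop using one when such an attachment is discovered. The following tests apply only to candidates with disjoint leaves.

- $\mathrm{Face}(W;V)$ holds if $\mathrm{Cross}(W_1,V|W_2,W_3)$ holds for every way of writing $W=((W_1,W_2),W_3)$.
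- $\mathrm{Join}(A,B)$ holds if $\sigma_k(\widehat P(Y_A,Y_B))\ge\rho$, both $\mathrm{Face}(A;B)$ and $\mathrm{Face}(B;A)$ hold, and $\mathrm{Cross}(A_1,B_1|A_2,B_2)$ holds for every way of writing $A=(A_1,A_2)$ and $B=(B_1,B_2)$.
- $\mathrm{Block}(W;A)$ holds if some sub-candidate of $A$ can be written as $((A_1,A_2),A_3)$ so that $\mathrm{Cross}(A_1,A_2|A_3,W)$ and $\mathrm{Face}(W;A_1)$ hold.

A condition quantified over every way of writing a candidate is true when there is no such way. Informally, Face says that $V$ attaches at the top of $W$, and Block says that $W$ attaches inside $A$.

> **Algorithm 2.** $\mathrm{BuildTree}$
>
> 1. Let $k$ be the maximum, over pairs of distinct leaves, of the number of singular values of their empirical table that are at least $\rho$. Let $\mathcal C_0$ be the set of leaves.
> 2. For $t=0,\dots,d-2$:
>    - Call $A\in\mathcal C_t$ *active* if $\mathrm{Block}(W;A)$ holds for no $W\in\mathcal C_t$. Abort if more than $4d^2$ candidates are active.
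>    - Obtain $\mathcal C_{t+1}$ by adding to $\mathcal C_t$ every pair $(A,B)$ of active candidates for which $\mathrm{Join}(A,B)$ holds.
> 3. Return a candidate containing all leaves, with its root suppressed.

**Tree recovery guarantee.** The running time is polynomial in $d$, $m$ and $M$. Our main result is the following (see appendix §11 for the proof).

**Theorem 6.** *For all $n,\sigma,\delta$ there is $\eta_0>0$ with the following property. Let a latent tree satisfy (A1)–(A3), let $\eta\le\eta_0$, and let $m\ge\tau^{-6}\log(d/\epsilon)$. Then Algorithm 2 returns $\mathcal T$ with probability at least $1-\epsilon$. In particular,*
$$\boxed{\,m=C(n,\sigma,\delta)\,\log(d/\epsilon)\,}$$
*samples and polynomial time suffice.*

The constants $\sigma,\delta$ need not be known. One can run the algorithm with the smallest $\eta\in\{1/2,1/3,\dots\}$ that the available sample size permits.

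## 6 The Exact Threshold

Let $K$ be an invertible $k\times k$ conditional table with $K\pi=\pi$ for a positive distribution $\pi$. Put
$$K_\lambda=\lambda K+(1-\lambda)\pi\mathbf 1^\top .$$
Consider rooted binary trees whose root has distribution $\pi$ and whose edges have tables $K_{\lambda_e}$. The choice $K=I$ with uniform $\pi$ is the $k$-state symmetric, or Potts, model.

Reconstruction is *solvable* at $\lambda$ if the following holds on complete binary trees with all $\lambda_e=\lambda$: for some two root states, the total variation distance between the leaf distributions does not tend to zero with the height. Let $\lambda_c$ be the infimum of the solvable $\lambda\in[0,1]$, or $1$ if there are none.

**Theorem 7.** *Suppose that $K$ is not lumpable, or that the model is symmetric.*

*(a) If $\lambda_c<\lambda_-\le\lambda_+<1$, then $O(\log(d/\epsilon))$ samples and polynomial time suffice to recover, with probability $1-\epsilon$, the unrooted topology of every tree with all $\lambda_e\in[\lambda_-,\lambda_+]$.*

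*(b) If $0<\lambda<\lambda_c$, then any method that recovers complete binary trees with all $\lambda_e=\lambda$ with probability $2/3$ needs $\Omega(d^{\gamma})$ samples, for some $\gamma>0$.*

*The constants depend on $K$, $\pi$ and the stated values of $\lambda$.*

The proof is in appendix §12. Part (a) is new and is optimal in $d$: there are $e^{\Omega(d\log d)}$ trees and only $k^{dm}$ data sets. No $2\times2$ table is lumpable, so asymmetric binary models are included. Part (b) follows Mossel (2003) and Mossel, Roch and Sly (2011), and we give a proof for completeness.

## 7 Conclusion

Unfoldings of learned summaries recover a latent tree from logarithmically many samples whenever hidden information survives in the sense of (A3). Neither the tables nor the number of hidden states has to be known. For the families in Theorem 7, the sample complexity of structure learning changes exactly where the reconstruction of hidden states does.

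The constant in Theorem 6 is very large, and Lemma 2 obtains part of it by compactness. We have not treated the critical point itself, or lumpable models in which only a coarsening of the hidden state survives.

# Appendix

## 8 Properties and Notation

**Tables.** Assumptions (A1) and (A2) have the following consequences.

**(T1)** For hidden $u$, every entry of $\pi_u$ is at least $\sigma$. If $w$ is at distance $D\ge1$ from $u$, then $\sigma_k(P_{uw})\ge\sigma^D$. Indeed, each of the $k$ rows of an edge table at $u$ has norm at least $\sigma$. Also, $P_{uw}$ is a product of edge tables and matrices $\mathrm{diag}(\pi_v)^{-1}$.

**(T2)** For hidden $p,q$ at distance $D\ge1$, we have $\sigma_k(P_{pq})^k\le\Delta_{pq}\le(1-\sigma)^D$, because $\Delta$ is multiplicative along paths.

**(T3)** For hidden $p\ne q$, at least $k+1$ entries of $P_{pq}$ are at least $c$. Otherwise a limit of such tables would have positive marginals and at most $k$ nonzero entries. It would have $\Delta=1$, contradicting (T2).

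**The order $\succeq$.** Let $\circ$ denote the entrywise product.

**(F1)** If $W\succeq W'$, then $WP\succeq W'P$ for every invertible conditional table $P$, and $V\odot W\succeq V\odot W'$ for every $V$. These standard facts follow from
$$
F_{WP}(q,x)=F_W(Pq,Px),\qquad F_{V\odot W}(q,x)=\sum_yF_W(V_y\circ q,\,V_y\circ x),
$$
where $V_y$ is a row of $V$. Zero entries of $V_y$ are handled by continuity.

**(F2)** If $q$ is a probability vector with entries at least $\kappa$, then
$$
\|Wx\|_1^2\le F_W(q,x)\le\kappa^{-1}\|x\|_1\|Wx\|_1,
$$
$$
|F_W(q,x)-F_{W'}(q,x)|\le3\kappa^{-2}\|x\|_1^2\,\|W-W'\|_1 .
$$
The first inequality is Cauchy–Schwarz. For the others, the ratio $r=\langle w,x\rangle/\langle w,q\rangle$ satisfies $|r|\le\|x\|_1/\kappa$ for nonzero $w\ge0$, and the gradient of $\langle w,x\rangle^2/\langle w,q\rangle$ in $w$ is $2rx-r^2q$.

Taking $q$ uniform shows that a table dominating a $b$-injective table is $(b^2/k)$-injective.

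## 9 Comparison of Tables

**Proof of Lemma 1.** By scaling, assume that $q$ is a probability vector. If $\mathbf 1^\top x=0$, then $F_W(q,x+tq)=F_W(q,x)+t^2$ for every table $W$. So it suffices to consider such $x$.

Put $q'=N_vq$. Then $q'\ge(1-\delta)q$, the entries of $q'$ are at least $\delta\sigma$, and $N_vx=(1-\delta)x$. By (F2), $F_U(q',x)\ge b^2\|x\|_1^2$. Hence
$$
F_V(q,x)\ge(1-\delta)F_V(q',x)\ge(1-\delta)^2F_U(q',x)=F_{UN_v}(q,x).\qquad\square
$$

**Proof of Lemma 2.** By (A1) it suffices to treat $\Gamma_v$. For a table $W$ let
$$B(W)=\{W^\top g:\|g\|_\infty\le1\}\subseteq[-1,1]^k .$$
This compact convex set contains $\mathbf 1$, and $\|Wx\|_1=\max_{f\in B(W)}\langle f,x\rangle$.

Suppose that no $b$ exists. Take a sequence of models and nodes $v$ along which the injectivity of $\Gamma_v$ tends to zero. Pass to a subsequence on which $k$, the case of (A3), and the shape of the first $2k+1$ levels below $v$ are fixed. Pass to a further subsequence on which the tables and the sets $B(\Gamma_w)$ and $B(\Lambda_a)$ on these levels converge. Let $V_w$ and $V'_a$ be the spans of the limit sets. Then $\dim V_v<k$.

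All these spaces contain $\mathbf 1$. If $w$ has children $a,b$, then (1) gives
$$
f\circ g\in V_w\qquad\text{for all } f\in V'_a,\ g\in V'_b .\tag{3}
$$
In particular $V_w\supseteq V'_a+V'_b$. If $a$ is a leaf, then $V'_a=\mathbb R^k$. If $a$ is hidden, then $V'_a=P_{a|w}^\top V_a$, since $N_w^\top$ maps every subspace containing $\mathbf 1$ onto itself. Thus dimensions do not decrease on going up the tree, and no leaf lies within $2k$ levels of $v$.

Let $j_t$ be the least dimension of $V_w$ among nodes $t$ levels below $v$. By (A3),
$$k>j_0\ge j_1\ge\dots\ge j_{2k}\ge2 .$$
So $j_t=j_{t+1}=j_{t+2}=:j$ for some $t$. Choose $w$ on level $t$ with $\dim V_w=j$, and let $a,b$ be its children. Then $V_w=V'_a=V'_b$. By (3), this space is closed under products. It is therefore the space of functions that are constant on the blocks of a partition with $j$ blocks.

In the first case of (A3), $V'_a$ separates every two states. This forces $j=k$, a contradiction.

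In the second case, $\dim V_a=j=j_{t+2}$, so the same argument shows that $V_a$ also comes from a partition with $j$ blocks. The identity $V_w=P_{a|w}^\top V_a$ then says that the limit table is lumpable, again a contradiction. $\square$

## 10 Statistical Guarantees for Summaries and Quartets

**Proof of Lemma 3.** Fix $u$ and $\beta$, and condition on all sampled values in $\bar\beta$, which contains $u$. The conditional law of the samples in $\beta$ is invariant under permutations of the sample indices that preserve the sequence $H_u$. We may therefore apply an independent uniform permutation of this kind to the samples in $\beta$. It acts in the same way on all of $\mathcal F(\beta)$.

Condition also on the unpermuted samples in $\beta$. Both lists are now fixed. For given tuples $Y,Y'$, the count of a cell $(y,h,y')$ is hypergeometric, with mean $m$ times the product in (2). Hoeffding's (1963) inequality for sampling without replacement bounds the probability of a deviation of $sm$ by $2e^{-2ms^2}$.

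There are at most $M^{17}$ cells, and at most $d^{100}$ choices of $u,\beta,Y,Y'$. Take $s=\zeta/M^{17}$. The pairwise tables are handled by the usual Hoeffding inequality. The total failure probability is at most
$$4d^{100}M^{17}\exp(-2m\zeta^2/M^{34}).$$
This is at most $\epsilon$, because $m\zeta^2\ge\tau^{-2}\log(d/\epsilon)\ge M^{4/\eta}\log(d/\epsilon)$. $\square$

**Proof of Lemma 4.** We prove the following by induction on the height of the hidden node $v$:
$$
W_v:=\widehat P(Y_v|H_v)\ \text{ is within }2\zeta/\sigma\text{ of a table that dominates }\Gamma_v .\tag{4}
$$
All empirical hidden marginals are at least $\sigma/2$ on $\mathcal E$.

Let $a,a'$ be the children of $v$. Put $V_a=\widehat P(Y_a|H_v)$ and $U_a=\Gamma_aP_{a|v}$. If $a$ is a leaf, then $V_a$ is within $O(\zeta)$ of $U_a$. Otherwise (2), applied at $a$, puts $V_a$ within $O(\zeta)$ of $W_aP_{a|v}$. By induction and (F1), in both cases
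$$
V_a\text{ is within }O(\zeta)\text{ of a table that dominates }U_a .\tag{5}
$$
By Lemma 2 and (F2), $V_a$ is $c$-injective. The same holds for $V_{a'}$.

*The quantization is accurate.* Let $p_y=\widehat P(H_v|Y_a=y)$. By (2), every frequent $y$ satisfies
$$
\|\widehat P(Y_{a'}|Y_a=y)-V_{a'}p_y\|_1\le\zeta/\rho\le\eta/4 .
$$
So the vectors $p_y$ of distinct centers are more than $\eta/2$ apart. By a volume bound there are at most $(1+4/\eta)^k\le M-1$ centers. Injectivity of $V_{a'}$ shows that $\|p_y-p_z\|_1=O(\eta)$ whenever $y$ is assigned to $z$. The infrequent values have total mass at most $\eta$.

Let $Z_a$ be the quantized sequence and put $\widetilde V_a=\widehat P(Z_a|H_v)$. The entries of $V_a$ are $\widehat P(Y_a=y)\,p_y(h)/\widehat P(H_v=h)$. Replace each $p_y$ by the weighted average over its class. This changes $V_a$ by $O(\eta)$. It also makes the rows within each class proportional, so the resulting table has the same function $F$ as $\widetilde V_a$.

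*The error is absorbed.* By (5) and (F2),
$$
F_{\widetilde V_a}(q,x)\ge F_{U_a}(q,x)-O(\eta)\|x\|_1^2
$$
for probability vectors $q$ with entries at least $\delta\sigma$. The constant does not depend on the height. Lemmas 1 and 2 now give $\widetilde V_a\succeq\Lambda_a$, and likewise $\widetilde V_{a'}\succeq\Lambda_{a'}$. By (F1),
$$\widetilde V_a\odot\widetilde V_{a'}\succeq\Gamma_v .$$

Inequality (2) for $Y_a,Y_{a'}$ is preserved when their values are grouped into classes, however the classes were chosen. Hence $W_v$ is within $2\zeta/\sigma$ of $\widetilde V_a\odot\widetilde V_{a'}$. This proves (4).

*The singular values.* By (4), $W_v$ is $c$-injective. It has at most $M^2$ rows, so $\sigma_k(W_v)\ge c/M$. This gives the first assertion.

For siblings, (2) shows that $\widehat P(Y_a,Y_{a'})$ is within $\zeta$ of $V_a\,\mathrm{diag}(\widehat P(H_v))\,V_{a'}^\top$. Its $k$th singular value is therefore at least $c/M^2-\zeta\ge\rho$.

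For the root edge, take $r$ hidden and use the same argument with $W_r$ and $\widehat P(Y_{r'}|H_r)$. The latter table is $c$-injective, since it is within $O(\zeta)$ of $W_{r'}P_{r'|r}$, where $W_{r'}=I$ for a leaf. $\square$

**Proof of Lemma 5.** For (a), apply (2) at a hidden end of the separating edge. The unfolding is within $\zeta<\tau$ of a matrix of rank at most $k$.

For (b), let $V_i$ be the empirical table of the $i$th summary given $H_p$ or $H_q$, as appropriate. Apply (2) four times, splitting off one summary at a time, and then replace $\widehat P(H_p,H_q)$ by $P_{pq}$. Up to the ordering of indices, the unfolding $13|24$ is within $5\zeta$ of
$$
(V_3\otimes V_1)\,\mathrm{diag}(P_{pq}(:))\,(V_4\otimes V_2)^\top .
$$
The outer factors have full column rank and smallest singular value at least $s^2$. By (T3), the middle factor has $\sigma_{k+1}\ge c$. The unfolding $14|23$ is treated identically. $\square$

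## 11 Guarantee for the Tree Building Algorithm

This section proves Theorem 6. We define a run guided by the true tree, use it to construct a local family, and show that on $\mathcal E$ it coincides with Algorithm 2.

### 11.1 Geometry of Candidates

The *hull* $[A]$ is the smallest subtree containing the leaves of $A$. The *gate* of a node $u\notin[A]$ is the node of $[A]$ closest to $u$.

We define *proper* candidates recursively. A leaf is proper and *faces* every other node. A pair $A=(A_1,A_2)$ is proper if its children are proper, their hulls are disjoint, and each child faces the nodes of the other's hull. The path joining the two hulls is the *bridge* of $A$. Such an $A$ *faces* $u\notin[A]$ if the gate of $u$ is an inner node of its bridge. We say that $A$ faces $W$ if the hulls are disjoint and $A$ faces the nodes of $[W]$.

A proper candidate has the topology induced by $\mathcal T$ on its leaves, and it is determined by its leaf set and its bridge. The bridges of its sub-candidates partition the edges of its hull.

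Put $L=2+\lceil k\sigma^{-1}\log(2k/\rho)\rceil$. A proper candidate $W$ is *$D$-visible* from a hidden node $u$ if:

- $W$ faces $u$, and $[W]$ is within distance $D$ of $u$;
- either $W$ is a leaf, or $\sigma_k(\widehat P(H_g,Y_W))\ge\rho/(2k)$ at the gate $g$ of $u$.

### 11.2 The Guided Run and the Local Family

The *guided run* uses the true $k$ and never aborts. It follows Algorithm 2 with two extra requirements:

- It accepts $\mathrm{Join}(A,B)$ only if $(A,B)$ is proper.
- It accepts $\mathrm{Block}(W;A)$ only if $W$ faces $A$ and $A$ does not face $W$.

From now on, $\mathcal C_t$ and "active" refer to the guided run.

**Locality.** Let $\beta$ be a branch at $u$. The members of $\mathcal C_t$ that lie in $\beta$ and face $u$, and whether they are active, depend only on the data in $\beta$.

This follows by induction on $t$. If $A$ lies in $\beta$ and faces $u$, then so do its children. Suppose that $W$ is permitted to block such an $A$. Then $W$ and $u$ have different gates on $[A]$. So $W$ lies in $\beta$ and the path from $u$ to $W$ meets $[A]$. As $W$ faces $A$, it faces $u$. Finally, each test uses only the leaves of the candidates being tested.

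For a branch $\beta$ at a hidden node $u$, define
$$
R_t(\beta)=\bigcup\{W\in\mathcal C_t:\ W\text{ lies in }\beta\text{ and is }L\text{-visible from }u\}.
$$
This set of leaves depends only on the samples of the variables in $\beta$. It is unchanged by permuting the samples.

**The family.** Let $\beta$ be a branch at a node $w$. For $0\le t<d$ and nodes $a,b,g\in\beta$, let $S$ be the smallest subtree containing $a,b,g$. Form a set of leaves as follows.

- Include $a$ and $b$ if they are leaves.
- Include $R_t(\beta')$ for every component $\beta'$ of $\mathcal T-S$, except the one containing $w$ and those attached at inner nodes of the path $ab$.

If there is a proper candidate with this leaf set and bridge $ab$, put it in $\mathcal F_0(\beta)$. Add the single leaves of $\beta$ as well.

Let $\mathcal F(\beta)$ consist of the summaries of members of $\mathcal F_0(\beta)$, the summaries of pairs of disjoint members, and the sequences required in §4. Every component $\beta'$ used above lies inside $\beta$, and $|\mathcal F_0(\beta)|\le9d^4$. Thus $\mathcal F$ is a local family, whether or not any test gives a correct answer.

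Apply Lemma 3 to this family and assume $\mathcal E$. The rest of the proof is deterministic.

### 11.3 Consequences of Regularity

Call a proper candidate *regular* if it is listed and, when it is a pair, the following hold:

- Its bridge has length at most $L$.
- Each non-leaf child $B$ satisfies $\sigma_k(\widehat P(H_g,Y_B))\ge\rho/(2k)$ at its end $g$ of the bridge.

In this subsection, assume that every member of $\mathcal C_t$ is regular. Note that $\mathcal C_t$ is closed under taking sub-candidates.

**Claim 1.** *In the configuration of Lemma 5(b), suppose that each of the four candidates is $2L$-visible from its node $p$ or $q$. Then Cross holds for both incorrect pairings.*

*Proof.* Let $W$ be $2L$-visible from $p$. If $W$ is not a leaf, apply (2) at the gate. Together with (T1), this gives
$$\sigma_k(\widehat P(H_p,Y_W))\ge\sigma^{2L}\rho/(2k)-O(\zeta)\ge\rho^{C}.$$
For a leaf, the same bound follows directly from (T1). Now use Lemma 5(b) and $c\rho^{4C}-5\zeta\ge\rho^{1/\eta}=\tau$. $\square$

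**Claim 2.** *If $V,W\in\mathcal C_t$ have disjoint hulls and $\mathrm{Face}(W;V)$ holds, then $W$ faces $V$.*

*Proof.* Otherwise the gate of $V$ lies in the hull of a non-leaf child $(W_1,W_2)$ of $W$. Let $W_3$ be the other child, and let $p$ be the end of the bridge in $[W_1\cup W_2]$. The gate is not $p$, because all three edges at $p$ belong to $[W]$. Say that it lies in the branch at $p$ containing $W_1$. The edge into that branch separates $W_1\cup V$ from $W_2\cup W_3$, contradicting Lemma 5(a). $\square$

**Claim 3.** *Let $W\in\mathcal C_t$, and let $uu'$ be an edge of $[W]$ with $u$ hidden. Then some sub-candidate of $W$ lies in the branch at $u$ containing $u'$ and is $L$-visible from $u$.*

*Proof.* Take the sub-candidate whose bridge contains $uu'$. Its child on the side of $u'$ has these properties by regularity. $\square$

**Claim 4.** *Let $A\in\mathcal C_t$. Let $u$ have degree two in $[A]$ and not be an inner node of the bridge of $A$. Suppose that some $W\in\mathcal C_t$ lies in the branch at $u$ that misses $[A]$ and is $L$-visible from $u$. Then $A$ is not active.*

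*Proof.* The smallest sub-candidate whose hull contains $u$ is a pair $(A_1,A_2)$ having $u$ as an inner node of its bridge. It is not $A$, so it has a sibling $A_3$. This sibling attaches at an inner node $p$ of the same bridge, and $p\ne u$ because $p$ has degree three in $[A]$. Name the children so that $A_1$ is on the same side of $p$ as $u$.

Now $A_1,W$ meet at $u$, and $A_2,A_3$ meet at $p$. Claim 1 gives $\mathrm{Cross}(A_1,A_2|A_3,W)$.

Suppose that $W=((W_1,W_2),W_3)$. Then $W_1,W_2$ meet at an end of the bridge of $W$, while $W_3,A_1$ meet at an inner node of that bridge. All four are $2L$-visible from their respective nodes. Claim 1 therefore gives $\mathrm{Face}(W;A_1)$.

So $\mathrm{Block}(W;A)$ holds. Also, $W$ faces $A$ and $A$ does not face $W$, so the guided run accepts this block. $\square$

**Claim 5.** *Let $A$ be active at time $t$. Let $u\in[A]$ be hidden and not an inner node of the bridge of $A$. If a branch $\beta$ at $u$ misses that bridge, then $A\cap\beta=R_t(\beta)$.*

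*Proof.* Suppose that $A\cap\beta$ is nonempty. The edge from $u$ into $\beta$ lies on the bridge of a sub-candidate $B\ne A$. The rest of $A$ attaches to $[B]$ outside $\beta$, since otherwise the bridge of $A$ would meet $\beta$. Hence $A\cap\beta$ is the leaf set of one child of $B$. That child is $L$-visible from $u$, so $A\cap\beta\subseteq R_t(\beta)$.

Conversely, suppose that $W\in\mathcal C_t$ lies in $\beta$, is $L$-visible from $u$, and has a leaf $i\notin A$. Let $u^*$ be the last node of $[A]$ on the path from $u$ to $i$. It has degree two in $[A]$ and is not an inner node of the bridge of $A$.

If $u^*\notin[W]$, then $W$ lies in the branch at $u^*$ that misses $[A]$ and is $L$-visible from $u^*$. If $u^*\in[W]$, Claim 3 provides a sub-candidate with these properties. In both cases Claim 4 contradicts the activity of $A$. $\square$

**Claim 6.** *Let $A$ be active at time $t$, and let $W\in\mathcal C_t$ have no leaf in common with $A$. If the hulls meet, their intersection contains an edge and consists of inner nodes of the bridge of $A$.*

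*Proof.* Every common node is hidden, and each hull uses at least two of its three edges. So the intersection is a subtree with at least one edge. At an end $u$ of this subtree, both hulls have degree two, and $[W]$ has an edge leaving $[A]$. By Claims 3 and 4, $u$ must be an inner node of the bridge of $A$. A subtree is spanned by its ends, which proves the claim. $\square$

### 11.4 The Two Runs Coincide

Step 1 of Algorithm 2 finds $k$. Indeed, the table of any two leaves has rank at most $k$, and two leaves with a common neighbor have $\sigma_k\ge\sigma^2$.

We show by induction that both runs have the same set $\mathcal C_t$ and that all its members are regular. This is clear for $t=0$. Assume it for $t$.

**The active candidates agree.** A block accepted by the guided run is also accepted by Algorithm 2.

Conversely, suppose that $A$ is active in the guided run, but $\mathrm{Block}(W;A)$ holds through the sub-candidate $((A_1,A_2),A_3)$. Let $p$ be the end of this sub-candidate's bridge in $[A_1\cup A_2]$, and let $e$ be the edge of that bridge at $p$. All inner nodes of the bridge of $A$ lie on the opposite side of $e$ from $p$.

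- If $[W]$ meets $[A]$, then by Claim 6 it contains such an inner node and does not contain $p$.
- If the hulls are disjoint, Claim 2 shows that $W$ faces $A_1$, and hence faces $A$. Since $A$ is active, $A$ must face $W$.

In both cases $e$ separates $A_1\cup A_2$ from $A_3\cup W$. This contradicts Lemma 5(a).

**There are few active candidates.** Claim 5, applied at the hidden ends of the bridge, shows that an active pair is determined by those ends. So at most $4d^2$ candidates are active, and the algorithm does not abort.

Suppose further that an active pair $A$ lies in a branch $\beta$ at $w$. Let $a,b$ be the ends of its bridge, and let $g$ be the gate of $w$. By Claim 5, the construction in §11.2 with $(t,a,b,g)$ returns $A$. Thus
$$
\text{every active candidate lying in }\beta\text{ belongs to }\mathcal F_0(\beta).\tag{6}
$$

**The joins agree.** Let $A,B$ be active and satisfy $\mathrm{Join}(A,B)$. If their hulls meet, Claim 6 gives an edge common to both bridges. For a suitable naming of the children, this edge separates $A_1\cup B_1$ from $A_2\cup B_2$, contradicting Lemma 5(a). So the hulls are disjoint, and Claim 2 shows that $(A,B)$ is proper.

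**The new candidates are regular.** By (6), $(A,B)$ is listed. Suppose that $A$ is not a leaf, and let $g$ be its end of the bridge. By (2), $\widehat P(Y_B,Y_A)$ is within $\zeta$ of $\widehat P(Y_B|H_g)\widehat P(H_g,Y_A)$. A conditional table with $k$ columns has spectral norm at most $\sqrt k$. Therefore
$$\sigma_k(\widehat P(H_g,Y_A))\ge(\rho-\zeta)/\sqrt k\ge\rho/(2k).$$
The same holds for $B$.

If the bridge has more than two edges, let $p\ne q$ be its first and last hidden nodes. Then $\widehat P(Y_A,Y_B)$ is within $3\zeta$ of $\widehat P(Y_A|H_p)\,P_{pq}\,\widehat P(Y_B|H_q)^\top$. Hence $\sigma_k(P_{pq})\ge\rho/(2k)$, and (T2) bounds the length of the bridge by $L$. This completes the induction.

### 11.5 The True Tree Is Found

A true candidate $A_v$ faces every candidate with disjoint leaves. So once it has been created, it remains active.

Let $a,b$ be siblings or the ends of the root edge, and suppose that $A_a,A_b\in\mathcal C_t$. Lemma 4 gives the singular value condition in $\mathrm{Join}(A_a,A_b)$. Every Cross statement required by this test is an incorrect pairing of four true candidates in the configuration of Lemma 5(b). By Lemma 4, each of them is $2$-visible from its node. Claim 1 shows that the join is accepted.

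By induction on height, $(A_r,A_{r'})\in\mathcal C_{d-1}$. Every member of $\mathcal C_{d-1}$ is proper, so any member containing all leaves has topology $\mathcal T$. This proves Theorem 6. $\square$

## 12 Proof of the Threshold Theorem

**Part (a).** Suppress the root of degree two. The tables $K_{\lambda_e}$ range over a compact set of positive invertible matrices. So (A1) and (A2) hold for some $\sigma$, including on the resulting root edge.

Choose a solvable $\lambda<\lambda_-$, and take $\delta$ with $(1-\delta)\lambda_-\ge\lambda$. The noisy model (1) has edge parameters $(1-\delta)\lambda_e\ge\lambda$.

An observer of the leaves can lower any edge parameter. To do so, with a suitable probability, the observer replaces the leaves below that edge by an independent draw from their marginal. The observer can also extend any leaf by a simulated subtree. Hence the output of each $\Lambda_a$ can be processed into the leaves of a complete binary tree hanging from one edge, with all parameters equal to $\lambda$.

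Solvability and invertibility of $K_\lambda$ now give a uniform positive lower bound on the distance between some two columns of $\Lambda_a$. In the symmetric model this bound holds for every two columns. If $K$ is not lumpable, then no $K_{\lambda'}$ with $\lambda'\in[\lambda_-,\lambda_+]$ is lumpable, and these tables stay a positive distance from the lumpable set. After decreasing $\sigma$ and $\delta$, (A3) holds and Theorem 6 applies.

**Part (b).** We use the Kesten–Stigum theorem: reconstruction on the binary tree is solvable for a positive table whose second eigenvalue has modulus greater than $1/\sqrt2$ (Kesten and Stigum, 1966; Mossel and Peres, 2003).

Apply it at a parameter between $\lambda$ and $\lambda_c$. It follows that $K_\lambda$ has spectral radius less than $1/\sqrt2$ on zero-sum vectors. Choose a norm on these vectors with $\|K_\lambda x\|\le\kappa\|x\|$ and $2\kappa^2<1$.

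Let $G_h$ be the table of the leaves given the root in the complete tree of height $h$. Let $s_h$ be the maximum of $F_{G_h}(\pi,x)$ over zero-sum unit vectors. Reconstruction is not solvable, so $s_h\to0$ by (F2).

Write $(G_hK_\lambda)_{yi}=\mu_y(1+a_i(y))$, where $\mu=G_h\pi$. Under $\mu$, the vector $a$ is bounded and has mean zero. It satisfies $\langle\pi,a\rangle=0$ and $1+a_i\ge1-\lambda$. For zero-sum unit $x$ we have $\mathbb E\langle x,a\rangle^2\le\kappa^2s_h$, and therefore $\mathbb E\|a\|_2^2=O(s_h)$. With an independent copy $a'$,
$$
F_{G_{h+1}}(\pi,x)=\mathbb E\,\frac{\langle x,\,a+a'+a\circ a'\rangle^2}{1+\langle\pi,a\circ a'\rangle}.
$$
The denominator is at least $(1-\lambda)^2$, so its reciprocal is at most $1+O(\|a\|_2\|a'\|_2)$. The three terms in the numerator are uncorrelated. Thus
$$
s_{h+1}\le2\kappa^2s_h+O(s_h^{3/2}).
$$
Since $s_h\to0$ and $2\kappa^2<1$, the sequence $s_h$ decays exponentially.

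Take four complete subtrees of height $h$ and join them into a complete tree using two different pairings. By (F2), both leaf distributions are within $O(\sqrt{s_h})=O(d^{-\gamma})$ in total variation of the same product distribution, for some $\gamma>0$. Distinguishing the two topologies with probability $2/3$ therefore requires $\Omega(d^\gamma)$ samples. $\square$

## References

E. Allman and J. Rhodes (2006). The identifiability of tree topology for phylogenetic models, including covarion and mixture models. *J. Comput. Biol.* 13.

A. Anandkumar, K. Chaudhuri, D. Hsu, S. Kakade, L. Song and T. Zhang (2011). Spectral methods for learning multivariate latent tree structure. *NIPS*.

C. Daskalakis, E. Mossel and S. Roch (2011). Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probab. Theory Related Fields* 149.

P. Erdős, M. Steel, L. Székely and T. Warnow (1999). A few logs suffice to build (almost) all trees (I). *Random Structures Algorithms* 14.

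N. Eriksson (2005). Tree construction using singular value decomposition. In *Algebraic Statistics for Computational Biology*.

Y. Gu (2026). Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet. arXiv:2606.21699.

Y. Gu, H. Roozbehani and Y. Polyanskiy (2020). Broadcasting on trees near criticality. *ISIT*.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

M. Ishteva, H. Park and L. Song (2012). Unfolding latent tree structures using 4th order tensors. arXiv:1210.1258.

A. Jaffe, N. Amsel, Y. Aizenbud, B. Nadler, J. Chang and Y. Kluger (2021). Spectral neighbor joining for reconstruction of latent tree models. *SIAM J. Math. Data Sci.* 3.

V. Jain, F. Koehler, J. Liu and E. Mossel (2019). Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*.

H. Kesten and B. Stigum (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37.

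F. Koehler and E. Mossel (2022). Reconstruction on trees and low-degree polynomials. *NeurIPS*.

J. Körner and K. Marton (1977). Comparison of two noisy channels. In *Topics in Information Theory*.

A. Makur and Y. Polyanskiy (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64.

R. Mihaescu, C. Hill and S. Rao (2013). Fast phylogeny reconstruction through learning of ancestral sequences. *Algorithmica* 66.

E. Mossel (2001). Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* 11.

E. Mossel (2003). On the impossibility of reconstructing ancestral data and phylogenies. *J. Comput. Biol.* 10.

E. Mossel (2004). Phase transitions in phylogeny. *Trans. Amer. Math. Soc.* 356.

E. Mossel and Y. Peres (2003). Information flow on trees. *Ann. Appl. Probab.* 13.

E. Mossel and S. Roch (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* 16.

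E. Mossel, S. Roch and A. Sly (2011). On the inference of large phylogenies with long branches: how long is too long? *Bull. Math. Biol.* 73.

S. Roch (2010). Toward extracting all phylogenetic information from matrices of evolutionary distances. *Science* 327.

A. Sly (2011). Reconstruction for the Potts model. *Ann. Probab.* 39.
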